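\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Mean depths and score fluctuations in isolation trees\\ from a telescoping identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two theorems of Jain, Seth and Tomar on complete one-dimensional isolation trees. The first determines the additive constants in the mean depth of a query. The second gives the order \(m/N\) and the leading constant of the variance when size-\(m\) subsets share a pool of size \(N\). Each side of the depth telescopes into the logarithm of the distance to the farthest observation plus a convergent remainder. We build all samples from one Poisson process and take the limit of the remainder by dominated convergence. The half-cut difference between inserted and held-out queries is then the mean of a single uniform variable. The argument also removes the Lipschitz assumption: the density need only be bounded, bounded away from zero, and continuous at the query.
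\end{abstract}

\section{Introduction}

An isolation tree splits a sample by random cuts, and a query that reaches a leaf early is scored as anomalous \citep{liu2008}. In one dimension \citet{zheng2026} express the cut-averaged depth as a sum of gap fractions, and \citet{szalai2026} give another derivation of that formula. Starting from it, \citet{jain2026} prove that the mean depth has additive constant \(2\gamma-\tfrac12\) at interior queries and \(\gamma\) at endpoints, which corrects the values stated by Zheng et al. They also find the variance of the depth averaged over subsamples of a common pool. We know of no other proof of either theorem.

The sum of gap fractions diverges like the harmonic series, so its limit cannot be taken term by term. Jain et al.\ solve the uniform case first and then compare a general density with it gap by gap. We instead subtract \(\log(d_{j+1}/d_j)\) from each fraction \(1-d_j/d_{j+1}\). The logarithms telescope. The remainders are summable, and stay so when the gaps are distorted by bounded factors. One application of dominated convergence then treats every density and gives the means, the limit laws and the moment bounds together.

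\begin{itemize}
\item Theorem~\ref{thm:mean} contains the mean-depth theorem of \citet[Theorem 1]{jain2026}. Its proof rests on the identity \eqref{eq:telescope} and the sum \(\sum_{j\ge1}(1/j-1/(j+1))=1\).
\item Theorem~\ref{thm:variance} contains their variance theorem \citep[Theorem 3]{jain2026}. The same identity gives the limiting effect of an added observation, with no truncation estimate and no evaluation of the limiting profiles.
\end{itemize}

No lemma of Jain et al.\ is assumed. Sections~\ref{sec:comparison} and~\ref{sec:variance} identify the ideas that we take from them.

\section{Depth conventions and exact formulas}
\label{sec:model}

Let \(S\subset\mathbb R\) be finite. A node holding at least two points of \(S\) is split at an independent uniform position between its smallest and largest points, until every leaf holds one point. The expected number of cuts on the path of a query \(x\) is \(D(x;S)\), and \(D(x;\emptyset)=0\).

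A \emph{list} is a strictly increasing sequence \(d=(d_1,d_2,\ldots)\) of positive numbers, with the convention \(d_0=0\). For real \(z\), let \(d^+(z;S)\) and \(d^-(z;S)\) list the distances from \(z\) to the points of \(S\) strictly to its right and strictly to its left. We call \(z\) the \emph{anchor} of these lists. Theorems 3.5 and A.2 of \citet{zheng2026} state that
\begin{equation}
 D(z;S\cup\{z\})=\mathcal L\bigl(d^-(z;S)\bigr)+\mathcal L\bigl(d^+(z;S)\bigr),\qquad
 \mathcal L(d)=\sum_{j\ge1}\Bigl(1-\frac{d_{j-1}}{d_j}\Bigr),
 \label{eq:leaf}
\end{equation}
and that for consecutive points \(u<v\) of \(S\),
\begin{equation}
 D(x;S)=\frac{v-x}{v-u}\,D(u;S)+\frac{x-u}{v-u}\,D(v;S),\qquad u\le x\le v.
 \label{eq:interpolate}
\end{equation}
A query outside the range of \(S\) follows the nearer extreme point and has its depth. To see \eqref{eq:leaf}, note that a gap \((u,v)\) to the right of \(z\) is cut on the path of \(z\) exactly when it receives the first cut made in \([z,v]\), and that cut is uniform on \([z,v]\). For \eqref{eq:interpolate}, the one cut in \((u,v)\) is uniform there and independent of the shape of the tree, and it decides which neighbor the query follows.

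Let \(S_m=\{X_1,\ldots,X_m\}\) be an iid sample with distribution function \(F\) and density \(f\) on \([a,b]\), where \(0<f_{\min}\le f\le f_{\max}<\infty\). Put \(D_m(x)=D(x;S_m)\) and \(D_m^{\mathrm{ins}}(x)=D(x;S_m\cup\{x\})\). A held-out query beyond an endpoint has the same depth as that endpoint, so statements about endpoints cover exterior queries and we take \(x\in[a,b]\). We assume that \(f\) is continuous, relative to \([a,b]\), at each query considered. Every positive Lipschitz density satisfies these assumptions. Constants \(C\) may depend on \(f\) and on the queries.

\section{Mean depths}
\label{sec:mean}

\begin{theorem}
\label{thm:mean}
Write \(\gamma\) for Euler's constant. For fixed \(x\in(a,b)\), put \(\nu_m=\log\bigl(m^2f(x)^2(x-a)(b-x)\bigr)\). As \(m\to\infty\),
\begin{equation}
 \E D_m(x)=\nu_m+2\gamma-\tfrac12+o(1),\qquad
 \E D_m^{\mathrm{ins}}(x)=\nu_m+2\gamma+o(1).
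 \label{eq:means}
\end{equation}
The depth of the right neighbor of \(x\) in \(S_m\) minus the depth of its left neighbor converges in distribution. The limit law has no atoms and depends on neither \(f\) nor \(x\). For \(x\in\{a,b\}\),
\begin{equation}
 \E D_m(x)=\log\bigl(mf(x)(b-a)\bigr)+\gamma+o(1).
 \label{eq:endpoint}
\end{equation}
Moreover, each depth in \eqref{eq:means} and \eqref{eq:endpoint}, centered at its mean, converges in distribution and with all moments.
\end{theorem}

\subsection{Telescoping one side}

Put \(\varphi(s)=s-1+e^{-s}\), so that \(0\le\varphi(s)\le s^2\) for \(s\ge0\). For a nonempty list \(d\), finite or infinite, let \(\xi_j(d)=\log(d_{j+1}/d_j)\) for each pair of consecutive entries, and define
\[
 \Lambda(d)=1-\log d_1-\sum_{j\ge1}\varphi(\xi_j(d)),\qquad
 W(d)=1+|\log d_1|+\sum_{j\ge1}\xi_j(d)^2 .
\]
We have \(1-d_j/d_{j+1}=\xi_j-\varphi(\xi_j)\), and the \(\xi_j\) telescope. A list with last entry \(d_k\) therefore satisfies
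\begin{equation}
 \mathcal L(d)=\log d_k+\Lambda(d).
 \label{eq:telescope}
\end{equation}

\begin{lemma}
\label{lem:stable}
Fix \(K\ge1\) and an infinite list \(\delta\) with \(W(\delta)<\infty\). Consider the nonempty finite lists \(d\) in which every gap \(d_j-d_{j-1}\) is within a factor \(K\) of \(\delta_j-\delta_{j-1}\). They satisfy \(|\Lambda(d)|\le K^4W(\delta)\). If a sequence of them has lengths tending to infinity and converges entrywise to \(\delta\), then \(\Lambda(d)\to\Lambda(\delta)\).
\end{lemma}

\begin{proof}
Summing the gaps gives \(d_j\ge\delta_j/K\). By Bernoulli's inequality,
\[
 \frac{d_{j+1}}{d_j}\le1+K^2\,\frac{\delta_{j+1}-\delta_j}{\delta_j}\le\Bigl(\frac{\delta_{j+1}}{\delta_j}\Bigr)^{K^2}.
\]
Hence \(0\le\varphi(\xi_j(d))\le K^4\xi_j(\delta)^2\). The bound follows because also \(1+|\log d_1|\le K+|\log\delta_1|\). The limit follows by dominated convergence for series.
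\end{proof}

\begin{lemma}
\label{lem:poisson}
Let \(G=(G_1,G_2,\ldots)\) be the arrival times of a unit-rate Poisson process, and let \(G'=(G_2,G_3,\ldots)\). Then \(W(G)\) and \(W(G')\) have finite moments of all orders, and
\[
 \E\Lambda(G)=\gamma,\qquad \E\Lambda(G')=\gamma-\tfrac12 .
\]
\end{lemma}

\begin{proof}
The ratio \(G_j/G_{j+1}\) is distributed as the largest of \(j\) independent uniform variables, so \(\xi_j=\xi_j(G)\) is exponential with rate \(j\). Thus \(\|\xi_j^2\|_r=O(j^{-2})\) for each finite \(r\). Since \(\log G_1\) and \(\log G_2\) have all moments, Minkowski's inequality gives the first claim. Next, \(\E\log G_1=-\gamma\), and
\[
 \E\varphi(\xi_j)=\frac1j-1+\frac j{j+1}=\frac1j-\frac1{j+1}
\]
sums to one. This gives \(\E\Lambda(G)=\gamma\). Finally, \(\Lambda(G)-\Lambda(G')=\xi_1-\varphi(\xi_1)=1-G_1/G_2\) is uniform on \([0,1]\).
\end{proof}

\subsection{One Poisson process for all sample sizes}

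Fix \(x\in[a,b]\) and put \(p=F(x)\). Let \(\Pi=\{\tau_j:j\ne0\}\) be a unit-rate Poisson process on the line, indexed so that \(\cdots<\tau_{-1}<0<\tau_1<\cdots\), and set \(\tau_0=0\). As \(T\) grows, points enter the window \([-pT,(1-p)T]\) at unit rate, each independently on the left with probability \(p\). Let \(T_m\) be the \((m+1)\)st entry time. Given \(T_m\), the earlier entry times form a uniform sample on \([0,T_m]\), so the first \(m\) points form a uniform sample in the window. We may therefore realize \(S_m\) as the images
\[
 z_j=F^{-1}(p+\tau_j/T_m)
\]
of these \(m\) points. The same formula gives \(z_0=x\), and the neighbors of \(x\) are \(z_{-1}\) and \(z_1\) when they exist. Put \(c_m=T_mf(x)\) and \(K=f_{\max}/f_{\min}\). If \(\bar f_{ij}\) is the average of \(f\) between \(z_i\) and \(z_j\), then
\begin{equation}
 \frac{c_m(z_j-z_i)}{\tau_j-\tau_i}=\frac{f(x)}{\bar f_{ij}}\in[K^{-1},K].
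 \label{eq:distortion}
\end{equation}
For fixed \(i\ne j\) this ratio tends to one almost surely, because \(T_m\to\infty\) and \(f\) is continuous at \(x\).

Let \(\ell\) be the smallest nonzero number among \(x-a\) and \(b-x\). Let \(\Omega_m\) be the event that \(S_m\) meets every subinterval of \([a,b]\) of length \(\ell/3\). For this or any other fixed length, a union bound over a finite grid shows that the failure probability is exponentially small in \(m\). By the Borel--Cantelli lemma, almost surely \(\Omega_m\) holds for all large \(m\) and the sample extremes tend to \(a\) and \(b\). All depths are at most \(m\), so the complement of \(\Omega_m\) contributes \(o(1)\) to every moment in Theorem~\ref{thm:mean}.

\begin{lemma}
\label{lem:side}
Let \(x<b\) and \(i\in\{-1,0,1\}\), with \(i\ge0\) if \(x=a\). Almost surely and in \(L^r\) for every finite \(r\),
\[
 \Bigl[\mathcal L\bigl(d^+(z_i;S_m)\bigr)-\log\bigl(mf(x)(b-x)\bigr)\Bigr]\mathbf 1_{\Omega_m}
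 \longrightarrow\Lambda\bigl(d^+(\tau_i;\Pi)\bigr).
\]
The limit has mean \(\gamma\) for \(i=0,1\) and \(\gamma-\tfrac12\) for \(i=-1\). The reflected statement holds for \(d^-\).
\end{lemma}

\begin{proof}
Write \(d=d^+(z_i;S_m)\) and \(\delta=d^+(\tau_i;\Pi)\). The differences \(\tau_j-\tau_{j-1}\), \(j\in\mathbb Z\), are independent standard exponentials. Thus \(\delta\) has the law of \(G\) for \(i=0,1\). For \(i=-1\) it has the law of \(G'\), since \(\tau_0\) is missing from \(\Pi\). Lemma~\ref{lem:poisson} gives the means.

On \(\Omega_m\) the list \(d\) is nonempty and its last entry \(d_k\) lies in \([\ell/3,b-a]\). Since \(\mathcal L(d)=\mathcal L(c_md)\), identity \eqref{eq:telescope} gives
\begin{equation}
 \mathcal L(d)-\log\bigl(mf(x)(b-x)\bigr)=\Lambda(c_md)+\log\frac{d_k}{b-x}+\log\frac{T_m}m .
 \label{eq:three}
\end{equation}
By \eqref{eq:distortion} and Lemma~\ref{lem:stable}, the first term tends to \(\Lambda(\delta)\) and is dominated by \(K^4W(\delta)\), which has all moments. The second term is bounded and tends to zero. The third tends to zero by the strong law. It does so in every \(L^r\) as well, because \(\E e^{|\log(T_m/m)|}\le\E[T_m/m]+\E[m/T_m]=2+1/m\).
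\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
At \(x=a\) the depth is \(\mathcal L(d^+(z_1;S_m))\), so Lemma~\ref{lem:side} gives the endpoint claims. The case \(x=b\) is symmetric.

For interior \(x\), put \(Y_i=\Lambda(d^-(\tau_i;\Pi))+\Lambda(d^+(\tau_i;\Pi))\). Adding the two sides in Lemma~\ref{lem:side} gives
\[
 D_m^{\mathrm{ins}}(x)-\nu_m\to Y_0,\qquad
 \bigl[D(z_{\pm1};S_m)-\nu_m\bigr]\mathbf 1_{\Omega_m}\to Y_{\pm1}
\]
almost surely and in every \(L^r\), with \(\E Y_0=2\gamma\) and \(\E Y_{\pm1}=2\gamma-\tfrac12\). The weight of \(z_{-1}\) in \eqref{eq:interpolate} is bounded, and by \eqref{eq:distortion} it tends to \(\lambda=\tau_1/g\), where \(g=\tau_1-\tau_{-1}\). Hence, in every \(L^r\),
\[
 D_m(x)-\nu_m\to\lambda Y_{-1}+(1-\lambda)Y_1 .
\]
The variables \(Y_{\pm1}\) depend only on \(g\) and the other gap lengths of \(\Pi\). The weight \(\lambda\) is independent of these, because the ratio of two independent standard exponentials is independent of their sum. The limit thus has mean \(2\gamma-\tfrac12\), which proves \eqref{eq:means} and the convergence of moments.

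The difference of the two neighbor depths tends to \(Y_1-Y_{-1}\), a function of \(\Pi\) alone. Apply \eqref{eq:telescope} to the four lists involved, stopped at \(\tau_{\pm n}\), and let \(n\to\infty\). The logarithms cancel in the limit and leave
\[
 Y_1-Y_{-1}=Q_+-Q_-,\qquad
 Q_+=\sum_{j\ge2}\frac{g\,(\tau_j-\tau_{j-1})}{(\tau_j-\tau_1)(\tau_j-\tau_{-1})},
\]
where \(Q_-\) is the reflected sum. Condition on all gap lengths except \(\tau_2-\tau_1\). Then \(Q_-\) is fixed, and every term of \(Q_+\) is strictly decreasing in this remaining exponential variable. The difference therefore has no atoms.
\end{proof}

\subsection{Comparison with Jain et al.}
\label{sec:comparison}

The proof in \citet[Section 3]{jain2026} has three stages. The first computes harmonic means and fourth moments for uniform data, using the independence of successive beta ratios and conditioning on binomial side counts. The second treats the cost of moving an anchor across the gap containing the query. It needs a tail estimate, inverse beta and gamma moments, and an evaluation of the limiting mean cost. The third passes to a general density by linearizing the change in every gap fraction, which uses the Lipschitz condition, and by a separate estimate for the interpolation weights.

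Equation~\eqref{eq:three} replaces these stages. The density and position terms come from the single logarithm \(\log(c_md_k)\), so the uniform law needs no separate treatment. The variable \(W(\delta)\) dominates the remainder in every \(L^r\), and the side counts never enter.

The representation of uniform samples by exponential spacings and the law of the ratios \(G_j/G_{j+1}\) are classical \citep{renyi1953,pyke1965}. Jain et al.\ also use both, with a separate normalization on each side of the query. We take from them the use of the independence of \(\lambda\), the sums \(Q_\pm\), and the monotonicity argument for nondegeneracy.

\section{Variance over a shared reference pool}
\label{sec:variance}

For \(N\ge m\), let \(U_{N,m}(x)\) be the average of \(D(x;S)\) over all size-\(m\) subsets \(S\) of an iid pool \(X_1,\ldots,X_N\). We keep the plan of \citet[Section 4]{jain2026}: bound the mean effect of one added observation, find its local limit, and apply Hoeffding's decomposition. The update \eqref{eq:update}, its use for a distant observation, the form of the bound \eqref{eq:envelope} and the closing projection argument are theirs. Here a monotonicity bound replaces their moment estimates at moving anchors, and Lemma~\ref{lem:stable} replaces their truncation analysis. A crude lower bound replaces the explicit profiles from which they deduce that the constants are positive.

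\subsection{Rates and constants}

For \(t\ne0\), define
\begin{equation}
 \Psi_{\mathrm{int}}(t)=\lim_{w\to\infty}\E\bigl[D(0;\Pi_w\cup\{t\})-D(0;\Pi_w)\bigr],\qquad \Pi_w=\Pi\cap[-w,w].
 \label{eq:profile}
\end{equation}
For \(t>0\), define \(\Psi_\partial(t)\) in the same way with \(\Pi_w=\Pi\cap[0,w]\). Lemma~\ref{lem:profile} shows that these limits exist. Set
\[
 \kappa_{\mathrm{int}}=\int_{\mathbb R}\Psi_{\mathrm{int}}(t)^2\,dt,\qquad
 \kappa_\partial=\int_0^\infty\Psi_\partial(t)^2\,dt .
\]
Neither constant involves \(f\). Write \(\kappa_x=\kappa_{\mathrm{int}}\) for \(x\in(a,b)\) and \(\kappa_a=\kappa_b=\kappa_\partial\).

\begin{theorem}
\label{thm:variance}
The constants \(\kappa_{\mathrm{int}}\) and \(\kappa_\partial\) are positive and finite. Fix distinct \(x,x'\in[a,b]\). Let either \(U=U_{N,m}(x)\) and \(\kappa=\kappa_x\), or \(U=U_{N,m}(x)-U_{N,m}(x')\) and \(\kappa=\kappa_x+\kappa_{x'}\). There are constants \(C\) and \(m_0\) such that
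\[
 C^{-1}\,\frac mN\le\Var U\le C\,\frac mN\qquad\text{for all }N\ge m\ge m_0 .
\]
If \(m\to\infty\) and \(m/N\to0\), then \((N/m)\Var U\to\kappa\) and \(\Cov(U_{N,m}(x),U_{N,m}(x'))=o(m/N)\).

As \(m\to\infty\), the difference \(U-\E U\) tends to zero in probability if and only if \(m/N\to0\). This remains true when \(\E U\) is replaced by its asymptotic expression from Theorem~\ref{thm:mean}.
\end{theorem}

\subsection{Effect of one added observation}

For \(y\in[a,b]\), put \(\Delta_m(y)=D(x;S_m\cup\{y\})-D(x;S_m)\) and \(\psi_{m,x}(y)=\E\Delta_m(y)\). Inserting an entry \(h\) between consecutive entries \(u<v\) of a list increases \(\mathcal L\) by
\begin{equation}
 (h-u)\Bigl(\frac1h-\frac1v\Bigr)\in[0,1].
 \label{eq:update}
\end{equation}
Here \(u=0\) for a new first entry and \(v=\infty\) for a new last entry.

\begin{lemma}
\label{lem:envelope}
For all \(m\ge1\) and \(y\in[a,b]\), we have \(\|\Delta_m(y)\|_2\le C\) and
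\begin{equation}
 |\psi_{m,x}(y)|\le\frac C{1+m|y-x|}.
 \label{eq:envelope}
\end{equation}
\end{lemma}

\begin{proof}
By reflection, assume \(x<b\) and \(s=y-x\ge0\). Since \(|\Delta_m|\le m\), the complement of \(\Omega_m\) contributes \(O(1/m)\) to both quantities, so we work on \(\Omega_m\). Write \(R^\pm(z)=\mathcal L(d^\pm(z;S_m))\) and
\[
 Z=1+\osc R^++\osc R^-,
\]
where \(\osc\) is the maximum minus the minimum over the anchors \(z_{-1},z_0,z_1\). If \(x=a\), omit \(z_{-1}\) and note that \(R^-\) vanishes at the other two. By Lemma~\ref{lem:side}, \(Z\mathbf 1_{\Omega_m}\) is bounded in \(L^2\). Let \(A=z_1-x\), and let \(B\) be the distance from \(y\) to the largest point of \(S_m\cup\{x\}\) not exceeding \(y\). We claim that
\begin{equation}
 |\Delta_m(y)|\le Z\min\Bigl\{1,\frac{A+B}s\Bigr\}.
 \label{eq:pathwise}
\end{equation}

If \(y>z_1\), the query keeps its neighbors and their weights, and \(A+B\le s\). Then \eqref{eq:update} gives \(0\le\Delta_m(y)\le B/(s-A)\le(A+B)/s\). If \(y<z_1\), the minimum in \eqref{eq:pathwise} equals one. The terms of \eqref{eq:leaf} are monotone as the anchor moves within a gap, so
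\[
 R^+(x)\le R^+(y)\le R^+(z_1)+1,\qquad R^-(z_1)\le R^-(y)\le R^-(x).
\]
Each old neighbor gains between zero and one by \eqref{eq:update}. The depth of \(y\) and the old and new depths of those neighbors thus lie in one interval of length \(Z\). Both query depths are convex combinations of them, which proves \eqref{eq:pathwise}.

The \(L^2\) bound follows at once. Each of the events \(A>u\) and \(B>u\) forces a fixed subinterval of \([a,b]\) of length \(u\) to be empty, and so has probability at most \(e^{-mf_{\min}u}\). Hence \(\|(A+B)\mathbf 1_{\Omega_m}\|_2\le C/m\), and Cauchy--Schwarz in \eqref{eq:pathwise} gives \eqref{eq:envelope}.
\end{proof}

\subsection{The local limit}

\begin{lemma}
\label{lem:profile}
Let \(\Psi=\Psi_{\mathrm{int}}\) and \(t\ne0\) if \(x\in(a,b)\), and let \(\Psi=\Psi_\partial\) and \(t>0\) if \(x=a\). The limit defining \(\Psi(t)\) exists, and \(\psi_{m,x}(y_m)\to\Psi(t)\) whenever \(m(F(y_m)-p)\to t\). Furthermore \(|\Psi(t)|\le C/(1+|t|)\), and \(\Psi(t)>0\) for all large \(t\).
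\end{lemma}

\begin{proof}
Almost surely \(t\notin\Pi\) and \(c_m(y_m-x)\to t\). Shifted by \(x\) and scaled by \(c_m\), the set \(S_m\cup\{y_m\}\) thus converges point by point to \(\Pi\cup\{t\}\). At most two of its gaps are new, so by \eqref{eq:distortion} all its gaps are eventually within a factor \(2K\) of their limits. In \(\Pi\cup\{t\}\) the lists anchored at \(t\) have the law of \(G\), and those anchored at \(\tau_{\pm1}\) have gained at most one entry. All these lists have finite \(W\). Equation~\eqref{eq:three} and Lemma~\ref{lem:stable} therefore give almost sure limits for the centered depths of the neighbors of \(x\) in the enlarged sample. Their weights converge too.

The centering is the same with and without \(y_m\). Hence \(\Delta_m(y_m)\) converges almost surely to a variable \(\Delta_\infty(t)\) determined by \(\Pi\), \(t\), and whether \(x\) is interior. By Lemma~\ref{lem:envelope} the means converge, and
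\[
 \|\Delta_\infty(t)\|_2\le C,\qquad |\E\Delta_\infty(t)|\le\frac C{1+|t|}.
\]

To identify this mean, condition on the size \(n\) of \(\Pi_w\), which makes \(\Pi_w\) a uniform sample. Depths are invariant under translation and scaling. For \(w>|t|\), the conditional mean of the difference in \eqref{eq:profile} is therefore \(\psi_{n,1/2}(\tfrac12+\tfrac t{2w})\) for the uniform density on \([0,1]\). This is bounded. It tends to \(\E\Delta_\infty(t)\) by the convergence just proved, since \(n/(2w)\to1\) almost surely. On \([0,w]\) the same argument applies to \(\psi_{n,0}(t/w)\). In both cases bounded convergence gives \(\Psi(t)=\E\Delta_\infty(t)\).

For positivity let \(t\ge2\). On \(\{\tau_1<t\}\) the query keeps its neighbors, so \(\Delta_\infty(t)\) is a convex combination of the nonnegative increments \eqref{eq:update}, computed in \(\Pi\). With a probability \(\beta>0\) that does not depend on \(t\), the process meets \((-1,0)\) and \((0,1)\) and misses \((t-1,t+1)\). On that event the increments have \(h-u\ge1\), \(v\ge h+1\) and \(h\le t+1\), so each is at least \((t+2)^{-2}\). Finally \(\Prob(\tau_1>t)=e^{-t}\), and Cauchy--Schwarz gives
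\[
 \Psi(t)\ge\beta(t+2)^{-2}-Ce^{-t/2},
\]
which is positive for large \(t\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Lemma~\ref{lem:profile} shows that both constants are positive and finite. Let \(\Phi_m\) be the kernel of \(U\), namely \(D_m(x)\) or \(D_m(x)-D_m(x')\). Its centered moments are bounded by Theorem~\ref{thm:mean}. Let \(\sigma_j^2\) be the variance of its part of order \(j\) in the orthogonal decomposition of \citet{hoeffding1948}. Then \(\sigma_1^2=m\Var\E[\Phi_m\mid X_1]\), and
\[
 \Var\Phi_m=\sum_{j=1}^m\sigma_j^2,\qquad
 \Var U=\sum_{j=1}^m\binom mj\binom Nj^{-1}\sigma_j^2 .
\]
The \(j\)th coefficient is at most \((m/N)^j\), with equality for \(j=1\). This gives the usual projection bound for subsampled ensembles \citep[see][]{wager2018},
\begin{equation}
 \sigma_1^2\le\frac Nm\Var U\le\sigma_1^2+C\,\frac mN .
 \label{eq:projection}
\end{equation}

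We show that \(\sigma_1^2\to\kappa\). Up to an additive constant, \(\E[D_m(x)\mid X_1]\) equals \(\psi(X_1)\), where \(\psi=\psi_{m-1,x}\). Lemma~\ref{lem:profile}, reflected if \(x=b\), gives
\[
 m\,\E\psi(X_1)^2=\int_{-mp}^{m(1-p)}\psi\bigl(F^{-1}(p+t/m)\bigr)^2\,dt\longrightarrow\kappa_x ,
\]
since \eqref{eq:envelope} bounds the integrand by \(C(1+|t|)^{-2}\). The same bound gives \(\E|\psi(X_1)|=O((\log m)/m)\), so \(m\Var\psi(X_1)\to\kappa_x\). Let \(\tilde\psi=\psi_{m-1,x'}\). Every point is at distance at least \(|x-x'|/2\) from one of the queries, so \(m|\psi\tilde\psi|\le C(|\psi|+|\tilde\psi|)\). Thus \(m\Cov(\psi(X_1),\tilde\psi(X_1))\to0\), and \(\sigma_1^2\to\kappa\) for both kernels.

Now \eqref{eq:projection} gives the two-sided rate and the variance limit. Expanding the variance of the difference gives the covariance estimate. The statistic \(U\) is an average of copies of \(\Phi_m\), so \(\|U-\E U\|_4\le C\) by Minkowski's inequality. Hence \(U-\E U\to0\) in probability exactly when \(\Var U\to0\), that is, when \(m/N\to0\). The asymptotic expression differs from \(\E U\) by \(o(1)\).
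\end{proof}

\section{Discussion and limitations}

The proofs use the density only through its two bounds and its continuity at the query. The bounds control the terms of \(\Lambda\), and continuity identifies their limits. We obtain no rate for the errors in Theorem~\ref{thm:mean}. Numerical values of \(\kappa_{\mathrm{int}}\) and \(\kappa_\partial\) are not part of Theorem~\ref{thm:variance}; for these, the quadrature formulas behind them, and the corollary on two support intervals, we refer to \citet{jain2026}. The telescoping identity starts from the exact formula \eqref{eq:leaf}, so the argument does not cover height-limited trees or data in several dimensions.

\end{document}
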